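# Reordering Horizon-Tuned UCB: The Switching Cost Jumps at Success Probability 1/K

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to lower the switching cost of UCB is to make, early and in bulk, the pulls that it would make anyway. This idea underlies the recent MSMR algorithms, and we determine how far it can go. We consider UCB tuned to a known horizon $n$, a fixed number $K$ of arms, and rewards in $[0,1]$ with variances bounded below. We ask for an algorithm that, on every instance and with probability at least $p$, ends with exactly UCB's pull counts on the same rewards.

The answer jumps at $p=1/K$. For fixed $0<p<1/K$, $(K-1+o(1))\log_2\ln\ln n$ switches are necessary and sufficient. For fixed $1/K<p<1$, the number is $\Theta(\sqrt{n/\ln n})$, and it becomes $\Theta(\sqrt{n/((D+1)\ln n)})$ if each arm may be overpulled $D\le n/\ln^3 n$ times. The lower bounds hold even when the reward distributions are known. On a fixed instance with a unique optimal arm, $O(1)$ switches suffice for every fixed $p<1$.

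## 1 INTRODUCTION

In the stochastic multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and tries to keep its regret small. The upper confidence bound (UCB) algorithm [3] is the standard solution. It changes arms often, which is a drawback when changes are costly.

The MSMR paper [1] proposes to keep UCB's exploration and reschedule it. Its *initial concentrated exploration* groups unavoidable early pulls, and its *predictive selection* advances pulls that UCB is expected to make soon. For fixed gaps, it obtains $O((\log n)^{1-\varepsilon})$ switches and a regret bound that exceeds UCB's bound by $O((\log n)^\varepsilon)$. This excess is called the marginal regret.

Two questions remain. **(1) Can rescheduling be lossless?** A comparison of upper bounds does not show that the advanced pulls are ones UCB would have made. If they all were, the two algorithms would end with the same data and the same total reward. **(2) Are similar arms a real obstacle?** They motivate [1], but its switching bound deteriorates as the gaps shrink, and it gives no lower bound.

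We answer both questions by running the learner and UCB on the same rewards. Our benchmark is the horizon-tuned index, with $\ln n$ in the bonus, which [1] uses in its first phase. Throughout, $K$ is fixed and rewards lie in $[0,1]$ with variances bounded below.

**Table 1: Guarantees relative to UCB.** The first row compares bounds on expectations. The others hold with a fixed probability $p$.

| Algorithm | Instances | Guarantee | Switching cost |
|---|---|---|---|
| MSMR-UCB [1] | fixed gaps | regret bound larger by $O((\log n)^\varepsilon)$ | $O((\log n)^{1-\varepsilon})$ |
| Replay-Safe | fixed, unique optimum | same counts, $p<1$ | $O(1)$ |
| Replay-Guess | all | same counts, $0<p<1/K$ | $(K-1+o(1))\log_2\ln\ln n$, optimal |
| Replay-Safe | all | overpull $\le D\le n/\ln^3n$, $1/K<p<1$ | $\Theta(\sqrt{n/((D+1)\ln n)})$, optimal |

Our contributions are the following.

- We prove that on identical Bernoulli arms, $o(\sqrt{n/\ln n})$ expected switches reproduce UCB's counts with probability at most $1/K+o(1)$. The bound extends to a trade-off between overpulling and switching.
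- We give an algorithm that attains this trade-off on all instances. Below the threshold, we give a second algorithm and a lower bound with the same leading constant.
- We show that initial concentrated exploration is the only reordering that carries no risk on Bernoulli arms.

## 2 RELATED WORKS

**Switching Cost:** Agrawal, Hegde and Teneketzis [2] attain asymptotically optimal regret with $o(\log n)$ switches. For near-minimax regret, order $K\log\log n$ switches suffice [6] and are necessary [14]. Our count of $K-1$ switches per phase follows Simchi-Levi and Xu [14]. Their lower bounds come from uncertainty about the instance. Ours hold on a known instance, and above the threshold they are polynomial in $n$.

**Phased Bandits:** Doubly exponential schedules appear in [6, 13]. Jin et al. [9] obtain asymptotically optimal regret for two Gaussian arms with a constant number of rounds. They pull one arm far ahead and test the other against it, as our Replay-Guess also does. These algorithms choose their own allocations, so they do not show how much can be saved by reordering UCB's. We know of no earlier bound for that question.

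**Dynamics of UCB:** UCB's counts are deterministic to first order [8, 10], with fluctuations of order $n/\sqrt{\log n}$ for two tied arms [7]. Our second phase solves the fluid equation of Han, Khamaru and Zhang [8] with estimated means. Describing index policies through running minima and excursions is classical [11, 15]. The value $1/K$ has a continuous analogue in Walsh's Brownian motion, where each excursion chooses its ray independently of the past [4].

## 3 PROBLEM SETUP

**Rewards.** Fix $K\ge2$, $c>0$ and $v\in(0,1/4]$. An *instance* consists of $K$ distributions on $[0,1]$, each with variance at least $v$. Their means satisfy $\mu_i\le1-v$. Put $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$. Pull number $s$ of arm $i$ returns entry $X_{i,s}$ of a table of independent rewards, and $\hat\mu_i(s)$ is the average of the first $s$ entries of row $i$. Algorithms know $n$ and may use an independent random seed.

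**Upper Confidence Bound.** Let $L=c\ln n$ and
$$U_i(s)=\hat\mu_i(s)+\sqrt{L/s},\qquad U_i(0)=\infty .$$
UCB pulls the arm with the largest index, with ties going to the smaller label. After $t$ rounds its counts are $T_i(t)$. The learner's counts on the same table are $N_i(t)$.

**Marginal Regret.** The *realized marginal regret* is $\sum_i\Delta_i(N_i(n)-T_i(n))$. Its expectation is the difference between the two regrets. The learner achieves a *$D$-match* if
$$N_i(n)\le T_i(n)+D\quad\text{for all }i .$$
A $0$-match means equal counts, and hence zero realized marginal regret. We always take $D$ to be an integer with $0\le D\le n/\ln^3n$.

**Switching Cost.** A *run* is a maximal stretch of consecutive pulls of one arm, and $S$ is the number of runs minus one. Let $S_n(p,D)$ be the least budget such that some algorithm never exceeds that many switches and achieves a $D$-match with probability at least $p$ on every instance.

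Limits are taken as $n\to\infty$, uniformly over instances and $D$ unless an instance is fixed. The constant $C$ may change from line to line and does not depend on $n$ or $D$.

## 4 ALGORITHMS

Put $R=n/L$, $\Lambda=L^{1/5}$ and $\underline U_i(s)=\min_{u\le s}U_i(u)$. The *priority* of arm $i$ at count $s$, and of its next pull, is the pair $(\underline U_i(s),-i)$, ordered lexicographically. UCB makes its pulls in order of decreasing priority (Lemma B.3). We use two subroutines.

- **Sweep($x$):** Starting with the current arm, visit each arm once and pull it until $\underline U_i\le x$. This costs at most $K-1$ switches.
- **Aim($t'$):** If fewer than $t'$ rounds have been played, find $x'>\max_i\hat\mu_i$ with $\sum_iL/(x'-\hat\mu_i)^2=t'$, using the current averages. Then call Sweep($x'$).

**Phase 1:** Replay-Safe calls Sweep(1), which is the initial concentrated exploration of [1]. Replay-Guess guesses which arm UCB will pull last, and starts with a long run on it.

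**Phase 2:** Both versions approach the horizon through shrinking margins. For a constant $A$, let $r_j=2^{2^j+j}AR$, and let $j_0$ be the largest $j$ with $r_j\le n/(4\Lambda)$. Then $j_0\le\log_2\ln\ln n+O(1)$.

**Phase 3:** Replay-Safe follows the priorities in blocks of $D+1$ pulls. Replay-Guess keeps the guessed arm ahead and lets the others catch up.

**Algorithm 1: Replay.** Here $t$ is the number of rounds played. Play stops at round $n$. If the switching budget runs out, the current arm is kept.

1. *Safe:* Sweep(1). *Guess:* draw an arm $\ell$ uniformly, pull it $s_0=\lceil n/\Lambda\rceil$ times, and call Sweep($\hat\mu_\ell+\frac12\sqrt{L/s_0}$).
2. While $\Lambda t<n/2$, call Aim($\Lambda t$).
3. For $r=n/\Lambda,\ r_{j_0},\dots,r_0$, call Aim($n-r$).
4. *Safe:* repeatedly pull the arm of highest priority $D+1$ times. *Guess:* repeatedly pull $\ell$ exactly $b=\lfloor\eta R/2\rfloor$ times, then pull each other arm in turn while its priority exceeds that of $\ell$. Here $\eta>0$ is a constant.

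## 5 THEORETICAL ANALYSIS

Call an arm *close* if $\Delta_i\le\frac15\sqrt{\Lambda L/n}$.

**Lemma 5.1** *Let $A\ge A_0(K)$. With probability at least $1-C(K)/A-o(1)$, Phase 2 of Replay-Safe, run without a budget, ends at a time $t$ with $N(t)=T(t)$ and $AR\le n-t\le3AR$. The same holds for Replay-Guess conditionally on any close $\ell$.*

**Lemma 5.2** *For every $\epsilon>0$ there is $\eta>0$ such that, for large $n$, with probability at least $1-\epsilon$ UCB pulls one close arm in all of its last $\lceil\eta R\rceil$ rounds.*

Thus the difficulty lies in the last $O(n/\ln n)$ rounds, and a single run fills a constant fraction of them. It is enough to guess the arm of that run.

**Theorem 5.3** *For $p<1/K$, suitable constants $A,\eta$ and large $n$, Replay-Guess with budget $(K-1)\log_2\ln\ln n+O(1)$ achieves a $0$-match with probability at least $p$ on every instance.*

**Theorem 5.4** *For $p<1$, suitable constants $A,C$ and large $n$, Replay-Safe with budget $C\sqrt{n/((D+1)\ln n)}$ achieves a $D$-match with probability at least $p$ on every instance.*

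*If $D=0$ and the instance is fixed with a unique optimal arm, then with probability at least $p$ it achieves the match using $O(1)$ switches. This constant depends on $p$ and the instance.*

The next theorem is the main lower bound.

**Theorem 5.5** *Let all arms be Bernoulli$(1/2)$. For every $\epsilon>0$ there is $C_\epsilon$ such that, for large $n$, every algorithm satisfies*
$$P(D\text{-match})\le\frac1K+\epsilon+C_\epsilon\,\mathbb E[S]\sqrt{\frac{(D+1)\ln n}{n}} .$$

To save switches, an algorithm must keep some arm ahead of UCB's schedule. If the final run then begins on another arm, UCB never makes the advanced pulls. The proof shows that, whatever the algorithm has seen, each arm is almost equally likely to begin that run.

**Theorem 5.6** *Let all arms be Bernoulli$(1/2)$ and $Q=\lfloor\log_2(\ln L/(4\ln\ln L))\rfloor$. Uniformly over algorithms, $P(D\text{-match},\ S<(K-1)Q)\to0$.*

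Since $Q=(1-o(1))\log_2\ln\ln n$, the four theorems combine as follows.

**Theorem 5.7** *For fixed $p$ and $0\le D\le n/\ln^3n$,*
$$S_n(p,D)=\begin{cases}(K-1+o(1))\log_2\ln\ln n,&0<p<1/K,\\[2pt] \Theta\big(\sqrt{n/((D+1)\ln n)}\big),&1/K<p<1.\end{cases}$$

The lower bound also applies to algorithms that only promise to be not much worse than UCB.

**Corollary 5.8** *Let $K=2$, $p>3/4$ and $1\le M\le n^{1/3}$. Put $\Delta=\epsilon/\sqrt n$ for a small enough constant $\epsilon=\epsilon(p)$. Suppose the realized marginal regret is at most $M$ with probability at least $p$ on both Bernoulli instances $(\frac12,\frac12-\Delta)$ and $(\frac12-\Delta,\frac12)$. Then $\mathbb E[S]=\Omega(n^{1/4}/\sqrt{M\ln n})$ on $(\frac12,\frac12)$.*

At $p=1$, nothing can be added to the first phase of [1].

**Proposition 5.9** *An algorithm that achieves a $0$-match almost surely on Bernoulli$(1/2)$ arms makes the pulls of Sweep(1) first, in some order, and then agrees with UCB in every round.*

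## 6 CONCLUSION

Reordering horizon-tuned UCB is very cheap when the best arm is well separated. With identical arms, a success probability above $1/K$ requires polynomially many switches for an exact match. Our results are asymptotic, and our upper bounds do not control the regret when the match fails. We have not treated $p=1/K$, growing $K$, or the anytime index with $\ln t$ in the bonus.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $L,\ R,\ \Lambda,\ \delta$ | $c\ln n,\ \ n/L,\ \ L^{1/5},\ \ \sqrt R/n$ |
| $W_i(s)$ | the centred sum $s(\hat\mu_i(s)-\mu_i)$ |
| $\tau_i(x)$ | $\min\{s:U_i(s)\le x\}$, the passage time to level $x$ |
| $\tau(x)$ | $\sum_i\tau_i(x)$ |
| record of arm $i$ | a count $s$ with $\underline U_i(s)<\underline U_i(s-1)$ |

## B PRELIMINARY KNOWLEDGE

At a stopping time of any algorithm, the unread table entries are independent of the history and keep their original laws. We use this throughout.

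**Fact B.1** (Kolmogorov, Hoeffding). *A centred random walk whose steps lie in an interval of length 1 satisfies $P(\max_{s\le u}|W(s)|\ge y)\le\min\{u/(4y^2),\,2e^{-2y^2/u}\}$.*

**Fact B.2** ([12]; see [5, Chapter III]). *Let $\zeta$ be a subordinator with zero drift and infinite Lévy measure, and let $\rho>0$. Almost surely there is $a>0$ with $\zeta(a-)<\rho<\zeta(a)$.*

**Lemma B.3** *UCB always pulls the arm of highest priority. Hence $T_i(t)\le\tau_i(x)$ when $t\le\tau(x)$, and $T_i(t)\ge\tau_i(x)$ when $t\ge\tau(x)$.*

*Proof.* Suppose arm $i$ has the highest priority and all other arms have $U=\underline U$, as is true initially. Then UCB pulls $i$. Afterwards, either the priority of $i$ is unchanged or all arms have $U=\underline U$, so the supposition persists. For the second claim, the pulls made at counts with $\underline U_i>x$ are exactly the first $\tau_i(x)$ pulls of arm $i$. ∎

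Call a count $s$ of arm $i$ *good* if $|\hat\mu_i(s)-\mu_i|\le\sqrt{\Lambda/s}=\Lambda^{-2}\sqrt{L/s}$. Let $\mathcal N$ be the event that all counts up to $2n$ are good. Fact B.1 on dyadic intervals gives $P(\mathcal N^c)=O(Le^{-\Lambda})=o(1)$.

For $x\le1$, the quantity $s(U_i(s)-x)$ falls by at most 1 per step. So a finite $s=\tau_i(x)$ satisfies
$$s\ge L,\qquad x-1/s\le U_i(s)\le x. \tag{1}$$
Call a level $x\le1$ *regular* if $\tau(x)\le n$ and every count $\tau_i(x)$ is good. In that case
$$x-\mu_i=(1+O(\Lambda^{-2}))\sqrt{L/\tau_i(x)}. \tag{2}$$
An algorithm is *aligned at $x$* if $x$ is regular and its counts are $\tau_i(x)$. By Lemma B.3, these are also UCB's counts at that time.

Direct calculation gives
$$(s+u)\big(U_i(s+u)-U_i(s)\big)=W_i(s+u)-W_i(s)-u\,d_i(s,u), \tag{3}$$
where $d_i(s,u)=U_i(s)-\mu_i-\sqrt L/(\sqrt{s+u}+\sqrt s)$. If $s$ is good, then
$$\tfrac13\sqrt{L/s}\le d_i(s,u)\le2\sqrt{L/s},\qquad d_i(s,u)=(\tfrac12+o(1))\sqrt{L/s}\ \text{ for }u=o(s). \tag{4}$$

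## C PROOF OF LEMMA 5.1

We show that Phase 2 ends aligned at a level $x_0$ with $AR\le n-\tau(x_0)\le3AR$. Call this event $\mathcal A$.

**Opening.** On $\mathcal N$ we have $U_i(s)\le1-v+2\sqrt{L/s}$, so $\tau(1)=O(L)$. For a close guess $\ell$, the first level is $x=\mu_\ell+(\frac12+o(1))\sqrt{L/s_0}$. It lies below $\underline U_\ell(s_0)$ and above $\mu_*+\frac14\sqrt{L/s_0}$, so $\tau(x)=O(s_0)$. On $\mathcal N$, both versions are therefore aligned at a time $o(n)$.

**One call of Aim.** Suppose the algorithm is aligned at $x$, with counts $s_i$ and total $t<t'\le n$. Put $\hat s_i=L/(x'-\hat\mu_i(s_i))^2$, so that $\sum_i\hat s_i=t'$. By (1),
$$\sqrt{L/\hat s_i}=\sqrt{L/s_i}-(x-x')+\theta_i/s_i,\qquad 0\le\theta_i\le1. \tag{5}$$
Since $t'>t$, this forces $x'<x$. It follows that $\hat s_i\ge s_i-2\sqrt{s_i/L}$, and hence $\hat s_i\le s_i+t'-t+2K\sqrt R$. Let $k$ be an arm with the largest count.

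**Growth calls.** The calls in line 2, and the first call in line 3, have $t'\le2\Lambda t$. By (5), $x-x'\le2\sqrt{L/s_k}$. So arms with $s_i\le s_k/16$ have $\hat s_i\le4s_i$. The other arms have $\hat s_i\le t'\le32K\Lambda s_i$. As $s_i$ is good,
$$x'-\mu_i=(1+O(\Lambda^{-3/2}))\sqrt{L/\hat s_i}.$$
On $\mathcal N$ this gives $\tau(x')=(1+O(\Lambda^{-3/2}))t'$. There are thus $O(\ln n/\ln\ln n)$ growth calls, and they leave $(1+o(1))n/\Lambda$ rounds.

**Remaining calls.** Let $r$ and $r'=r_j$ be consecutive margins. By construction,
$$4r'\le r\le n/\Lambda,\qquad rR/r'^2\le2^{3-j}/A .$$
Assume inductively that $n-t\in[r/2,3r/2]$. Then $\hat s_i\le s_i+2r$. Equation (5) for arm $k$ gives $x-x'=o(\sqrt{L/n})$, so $\hat s_i=(1+o(1))s_i$ for all $i$. For $s=s_i+u$,
$$s(U_i(s)-x')=\big[W_i(s)-W_i(s_i)\big]-u(\hat\mu_i(s_i)-\mu_i)-\varphi(s),$$
where $\varphi(s)=s\sqrt{L/\hat s_i}-\sqrt{Ls}$. We have $\varphi(\hat s_i)=0$, and $\varphi'\ge\frac13\sqrt{L/s_i}$ beyond $\min(s_i,\hat s_i)$.

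Put $y=r'/(4K)$ and let $0\le u\le3r$. Since $(r\Lambda^{-2})^2\le rR\le8r'^2/A$, the middle term has size at most $\frac y6\sqrt{L/s_i}$ when $A\ge A_0(K)$. By Fact B.1, the first term has size less than $\frac y6\sqrt{L/n}$ for all $i$ and $u$, except with probability $C(K)2^{-j}/A$.

Outside that event, $U_i(s)-x'$ has the sign of $\hat s_i-s$ whenever $|s-\hat s_i|\ge y$ in this range. Hence $|\tau_i(x')-\hat s_i|\le y+1$ and $n-\tau(x')\in[r'/2,3r'/2]$. On $\mathcal N$ the new level is regular. Summing the failure probabilities over $j$ and using $r_0=2AR$ completes the proof. ∎

## D PROOF OF LEMMA 5.2

**Lemma D.1** *Fix $A$ and $\epsilon>0$. There is $\eta>0$ such that, for large $n$ and conditionally on any history in $\mathcal A$, with probability at least $1-\epsilon$ there is an arm $J$ for which the following hold.*

1. *UCB pulls $J$ in its last $\lceil\eta R\rceil$ rounds, and $\tau_J(x_0)\ge\eta n$.*
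2. *$\tau(x_0-\delta/\eta)>n$.*
3. *Whenever $x_0\ge x>x'\ge x-\eta\delta$ and $\tau(x)\le n<\tau(x')$, we have $\eta R\le n-\tau(x)<\tau_J(x')-\tau_J(x)$.*

By (2), item 1 gives $\Delta_J\le x_0-\mu_J\le2\sqrt{L/(\eta n)}$, so $J$ is close. Lemma 5.2 then follows from Lemma 5.1 for Replay-Safe with large $A$.

*Proof.* Otherwise there are $n\to\infty$, $\eta_n\to0$, instances and histories for which the failure probability exceeds $\epsilon$. Write $s_i=\tau_i(x_0)$. Pass to a subsequence on which $s_i/n\to w_i$, the variances tend to $\sigma_i^2\ge v$, and $(n-\tau(x_0))/R\to\rho>0$. Note that $\sum_iw_i=1$. Define
$$Y_i^n(t)=\frac{U_i(s_i+\lfloor tR\rfloor)-x_0}{\delta},\qquad Z_i^n(a)=\frac{\tau_i(x_0-a\delta)-s_i}{R}.$$

**The limit.** If $w_i=0$, then (3), (4) and Fact B.1 give $Y_i^n(t)\to-\infty$ in probability for each $t>0$. So $Z_i^n(a)\to0$, and we put $\zeta_i=0$.

If $w_i>0$, then (1), (3), (4) and Donsker's theorem for triangular arrays give locally uniform convergence in law to
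$$Y_i(t)=w_i^{-1}\big(\sigma_iB_i(t)-t/(2\sqrt{w_i})\big),$$
with independent Brownian motions $B_i$. The passage times $\zeta_i(a)=\inf\{t:Y_i(t)<-a\}$ are inverse Gaussian subordinators, which have zero drift and infinite Lévy measure.

By Skorokhod's representation, we may assume almost sure convergence. Then $Z_i^n(a)\to\zeta_i(a)$ at every continuity point $a$.

Put $\zeta=\sum_i\zeta_i$. Fact B.2 gives $a^*$ with $\zeta(a^*-)<\rho<\zeta(a^*)$. Independent subordinators almost surely never jump together, so this jump belongs to one arm $J$, with $w_J>0$. Write $\alpha=\zeta_J(a^*-)$ and $\beta=\zeta_J(a^*)$. Then $(\alpha,\beta)$ is an excursion interval, on which $Y_J$ stays strictly above its running minimum $-a^*$.

**The last run.** Let $u^-<u^+$ be the consecutive records of $J$ surrounding $s_J+R(\alpha+\beta)/2$. Uniform convergence excludes records from compact subsets of $(\alpha,\beta)$, in rescaled time. Convergence of $Z_J^n$ on either side of $a^*$ supplies records near both ends. So $(u^--s_J)/R\to\alpha$ and $(u^+-s_J)/R\to\beta$.

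Pulls $u^-+1,\dots,u^+$ of $J$ share one priority, whose level is $x_0-(a^*+o(1))\delta$. UCB makes them consecutively, while each other arm has count $s_i+R(\zeta_i(a^*)+o(1))$. They therefore occupy the rounds from $\tau(x_0)+R(\zeta(a^*-)+o(1))$ to $\tau(x_0)+R(\zeta(a^*)+o(1))$. Items 1 and 2 hold for all large $n$.

In item 3, both $(x_0-x)/\delta$ and $(x_0-x')/\delta$ must tend to $a^*$. The records $\tau_J(x)$ and $\tau_J(x')$ surround $T_J(n)\in(u^-,u^+)$, so after rescaling they tend to $\alpha$ and $\beta$. Also
$$(n-\tau(x))/R\to\rho-\zeta(a^*-)\in(0,\beta-\alpha).$$
Thus all three items hold eventually, almost surely. This is a contradiction. ∎

## E PROOF OF THE UPPER BOUNDS

We analyse the algorithms without a budget. Imposing the budget changes nothing on the events where it is respected.

### E.1 Proof of Theorem 5.3

Take $\eta$ from Lemma 5.2. Suppose that $\mathcal A$ holds and that UCB pulls $\ell$ in its last $b+1$ rounds. Consider an iteration of line 4 that starts with counts $T(t)$.

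If $n-t\le b$, both algorithms pull $\ell$ until the end. Otherwise UCB makes pull number $T_\ell(t)+b+1$ of $\ell$ in some round $t'+1\le n$. By then, the pulls it has made of the other arms are exactly those of higher priority. So the iteration ends with counts $T(t')$. Induction gives a $0$-match.

Line 2 is skipped because $\Lambda s_0\ge n$. Line 3 has $j_0+2$ sweeps. Line 4 has at most $3AR/b+1=O(1)$ iterations, each with at most $K$ switches. This gives the stated budget.

The guess is independent of the table. Summing over close arms, Lemmas 5.1 and 5.2 give success probability at least $(1-\epsilon)/K-C(K)/A-o(1)$. This exceeds $p$ for suitable $\epsilon$ and $A$. ∎

### E.2 Proof of Theorem 5.4

**Lemma E.1** *Suppose that, at a stopping time, the count $\theta$ of arm $i$ is a record. Let $1\le b\le\bar s\le n$ and $z>0$. Let $Y$ be the least number of intervals of $b$ consecutive integers covering the records $s\in[\theta,\bar s]$ with $U_i(s)\ge U_i(\theta)-z$. Then $\mathbb E[Y\mathbf 1_{\mathcal N}]\le C(1+z\bar s/\sqrt b)$.*

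*Proof.* We have $\mathbb EW_i(b)^2\ge vb$ and $\mathbb EW_i(b)^4\le b^2$, so Hölder's inequality gives $\mathbb E|W_i(b)|\ge v^{3/2}\sqrt b$. The Paley–Zygmund inequality for the negative part yields $c_0=c_0(v)>0$ with $P(W_i(b)\le-c_0\sqrt b)\ge c_0$.

Let $\theta_0=\theta$, and let $\theta_{k+1}$ be the first record at or after $\theta_k+b$. Say trial $k$ succeeds if $\theta_k=\infty$ or $W_i(\theta_k+b)-W_i(\theta_k)\le-c_0\sqrt b$. Each trial succeeds with conditional probability at least $c_0$.

On $\mathcal N$, by (3) and (4), a success with $\theta_k\le\bar s$ lowers $\underline U_i$ by at least $c_0\sqrt b/(2\bar s)$. So $Y$ is at most the number of trials needed for $\lfloor2z\bar s/(c_0\sqrt b)\rfloor+1$ successes. ∎

**Overpulling.** Work on $\mathcal A$. When a block starts at time $t<n$, some arm $j$ has $N_j(t)<T_j(n)$. The block's first pull is the next pull of $j$ or has higher priority, so UCB makes it too. Every block on arm $i$ therefore starts from a count below $T_i(n)$. This gives a $D$-match.

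**Switching.** A block is followed by a switch only if it contains a record. Every block on arm $i$ except its last ends below $T_i(n)$. By item 2 of Lemma D.1, $T_i(n)\le\tau_i(x_0-\delta/\eta)$ for all $i$, with probability at least $1-\epsilon$.

Apply Lemma E.1 with $b=D+1$, $\bar s=n$ and $z=\delta/\eta$. Each covering interval meets at most two blocks, so Phase 3 has at most $1+\sum_i(2Y_i+1)$ switches. By Markov's inequality, this is $O(\sqrt{R/(D+1)})$ outside an event of arbitrarily small constant probability. The earlier $O(\ln n/\ln\ln n)$ switches are absorbed because $D\le n/\ln^3n$.

**Fixed instance.** On $\mathcal N$, ten growth calls reach a level $x$ with $\tau(x)\ge L^3$. By (2), $x-\mu_*\le C/L$. Also on $\mathcal N$, the optimal arm's index stays above $\mu_*$, so $T_i(n)\le\tau_i(\mu_*)\le2L/\Delta_i^2$ for suboptimal $i$.

Apply Lemma E.1 with $b=1$, $z=C/L$ and $\bar s=2L/\Delta_i^2$. On $\mathcal N$, the expected number of later records of arm $i$ up to $T_i(n)$ is $O(1)$. On $\mathcal A$, every later run on $i$ ends at one of these records or at the horizon. Every switch borders a run on a suboptimal arm, so Markov's inequality finishes the proof. ∎

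## F PROOF OF THE LOWER BOUNDS

Unless stated otherwise, all arms are Bernoulli$(1/2)$. Put $m=n/K$.

### F.1 Proof of Theorem 5.5

For a fair walk $W$ with steps $\pm\frac12$, define
$$\psi(h,d,r)=P\big(h+W(s)-ds>0\text{ for all }s\le r\big),\qquad g(u)=\int_u^\infty\sqrt{\frac2{\pi t^3}}\,e^{-2t}\,dt .$$

**Lemma F.1** *If $h\ge1$, $d>0$, $hd\to0$ and $rd^2\to u\in(0,\infty)$, then*
$$(1-o(1))\,hd\,g(u)\le\psi(h,d,r)\le(1+o(1))(h+1)d\,g(u).$$

*Proof.* Fix a small $a\le1/16$. Let $Y_s=h+W(s)-ds$, let $\kappa$ be its exit time from $(0,a/d)$, and let $P_+$ be the probability of exiting upward. Steps have size at most 1, so Wald's identity gives
$$P_+a/d-1\le h-d\,\mathbb E\kappa\le P_+(a/d+1).$$
In particular, $P_+\le(h+1)d/a$. Before time $\kappa$, the process $Y_s^2$ has drift at least $\frac14-2a\ge\frac18$. Hence $\mathbb E\kappa\le8\,\mathbb EY_\kappa^2\le Cha/d$, with $C$ absolute. It follows that
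$$P_+\ge(1-Ca-o(1))hd/a,\qquad P(\kappa>\sqrt a/d^2)\le Chd\sqrt a .$$
The strong Markov property now gives
$$P_+\,\psi(a/d,d,r)\le\psi(h,d,r)\le Chd\sqrt a+P_+\,\psi(a/d+1,\,d,\,r-\sqrt a/d^2).$$
By Donsker's theorem, the two outer values of $\psi$ tend to $G(a,u)$ and $G(a,u-\sqrt a)$. Here
$$G(a,u)=a\int_u^\infty\sqrt{\frac2{\pi t^3}}\,e^{-2(a-t)^2/t}\,dt$$
is the probability that $a+B(t)/2-t$ stays positive until time $u$. Let $a\to0$. ∎

**Levels.** Fix a small $\epsilon'>0$ and large constants $A$ and $H$. For the analysis only, run Phases 1 and 2 of Replay-Safe on the table, obtaining $\mathcal A$ and $x_0$. Take $\eta$ from Lemma D.1 for $\epsilon'$. Put
$$h=H\sqrt{D+1},\qquad d=\tfrac12\sqrt{L/m},\qquad x_k=x_0-kh/m,\qquad n_k=n-\tau(x_k).$$
Then $d^2R=K/4$, $hd\to0$ and $h/m=o(\delta)$.

Let $\mathcal G_k$ contain the learner's seed and the history obtained by continuing to sweep down to $x_k$. On $\mathcal A$, it reveals the first $\tau_i(x_k)$ entries of each row. Let $V_k\in\mathcal G_k$ be the event that $\mathcal A$ holds, $x_k$ is regular and $n_k\ge\eta R$. Define
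$$F_{k,j}=V_k\cap\{\tau_j(x_{k+1})-\tau_j(x_k)>n_k\}.$$
This event implies $\tau(x_k)\le n<\tau(x_{k+1})$, so events with different $k$ are disjoint. Given $\mathcal G_k$, it depends only on row $j$.

**All arms have nearly the same chance.** On $V_k$, (2) gives $s_j:=\tau_j(x_k)=(1+o(1))m$. By (3), $F_{k,j}$ says that for all $u\le n_k$,
$$(s_j+u)(U_j(s_j)-x_{k+1})+W_j(s_j+u)-W_j(s_j)-u\,d_j(s_j,u)>0 .$$
By (1), the first term lies between $(1-o(1))(h-1)$ and $(1+o(1))h$. By (4), $d_j(s_j,u)=(1+o(1))d$. Moreover, $n_kd^2$ stays in a compact subset of $(0,\infty)$. Lemma F.1 and monotonicity give, for large $n$,
$$(1-2/H)q_k\le P(F_{k,j}\mid\mathcal G_k)\le(1+2/H)q_k, \tag{6}$$
where
$$q_k=hd\,g(n_kd^2)\mathbf 1_{V_k}\le\bar q:=hd\,g(K\eta/4)=o(1).$$
Let $\Sigma=\mathbb E\sum_kq_k$. By Lemma 5.1 and item 3 of Lemma D.1, some $F_{k,j}$ occurs with probability at least $1-2\epsilon'$ when $A$ is large. Therefore
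$$K(1+2/H)\,\Sigma\ge1-2\epsilon'. \tag{7}$$

**The arm that is ahead.** On $V_k$, simulate the learner until it first requests an entry not revealed by $\mathcal G_k$. This happens within the horizon because $\tau(x_k)<n$. The requested arm $\ell_k$ is $\mathcal G_k$-measurable. Let $e_k$ be that arm's count at the end of the run containing this request. Define
$$E_k=V_k\cap\{e_k\le\tau_{\ell_k}(x_{k+2})\},\qquad E_k'=V_k\cap\{\tau_{\ell_k}(x_{k+2})\le\tau_{\ell_k}(x_{k+1})+D\}.$$
The passage times are finite because $x_{k+2}>1/2$ on $V_k$. Given $\mathcal G_k$, both events depend only on row $\ell_k$.

A run ending at count $e$ of arm $i$ can account for $E_k$ only if $\tau_i(x_k)<e\le\tau_i(x_{k+2})$. At most two values of $k$ satisfy this. So
$$\sum_k\mathbf 1_{E_k}\le2(S+1). \tag{8}$$

For $E_k'$, apply (1) and (3) at $s=\tau_{\ell_k}(x_{k+1})$. There $s(U_{\ell_k}(s)-x_{k+2})\ge h/2$ and $d_{\ell_k}(s,u)\le x_k-\frac12=O(d)$. Since $Dd=o(h)$, the event requires the centred walk to fall by $h/3$ within $D$ steps. By Fact B.1,
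$$P(E_k'\mid\mathcal G_k)\le3/H^2. \tag{9}$$

**Failure.** Suppose $F_{k,j}$ holds and neither $E_k$ nor $E_k'$ does. By Lemma B.3,
$$N_{\ell_k}(n)\ge e_k>\tau_{\ell_k}(x_{k+1})+D\ge T_{\ell_k}(n)+D,$$
so there is no $D$-match.

Given $\mathcal G_k$, the events $F_{k,j}$ with $j\ne\ell_k$ are independent of one another and of $(E_k,E_k')$. By (6) and $\bar q=o(1)$, their union has conditional probability at least $(K-1)(1-3/H)q_k$. Summing over $k$ and using (8) and (9),
$$P(\text{no }D\text{-match})\ge(K-1)\Big(1-\frac3H\Big)\Big(1-\frac3{H^2}\Big)\Sigma-2K\bar q\,(\mathbb E[S]+1).$$
By (7), the first term is at least $1-1/K-\epsilon/2$ for small $\epsilon'$ and large $H$. Since $\bar q\le C\sqrt{(D+1)\ln n/n}=o(1)$, the theorem follows. ∎

### F.2 Proof of Theorem 5.6

**Regularity.** Put $R'=R\ln^2L$ and $\xi=\sqrt L/n^{3/2}$. Let $\mathcal M$ be the event that $\mathcal N$ holds and
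$$|W_i(s')-W_i(s)|\le\tfrac16\sqrt{L/n}\,\max(s'-s,R')\quad\text{for all }i\text{ and }s<s'\le n .$$
Split $[0,n]$ into at most $L$ intervals of length $\lceil R'\rceil$. Fact B.1 on each gives $P(\mathcal M^c)\le o(1)+CLe^{-\Omega(\ln^2L)}=o(1)$.

On $\mathcal M$, for $m/2\le s<s'\le2m$, (3) and (4) give
$$|U_i(s)-U_i(s')|\le C\xi\max(s'-s,R'),$$
$$U_i(s)-U_i(s')\ge\xi(s'-s)/6\quad\text{if }s'-s\ge R'.$$
Lemma B.3 at the levels $\frac12+(1\pm\Lambda^{-1})\sqrt{L/m}$ shows that $T_i(n)=(1+o(1))m$. Counts below $m/2$ have index at least $\frac12+(\sqrt2-o(1))\sqrt{L/m}$. So the minimum defining $\underline U_i(T_i(n))$ is attained within $R'$ of $T_i(n)$.

Let $x^*=\max_i\underline U_i(T_i(n))$. The priority order gives $\underline U_i(T_i(n))\le x^*\le\underline U_i(T_i(n)-1)$, and hence $|U_i(T_i(n))-x^*|\le C\xi R'$. Consequently, for $R'\le\varrho=o(n)$,
$$\begin{aligned}|s-T_i(n)|\le\varrho\ &\Longrightarrow\ |U_i(s)-x^*|\le C\xi\varrho,\\ |x-x^*|\le\xi\varrho\ &\Longrightarrow\ |\tau_i(x)-T_i(n)|\le C\varrho.\end{aligned} \tag{10}$$

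**One run.** Let $\varrho_0=m/2$ and $\varrho_{l+1}=\sqrt{\varrho_lR}/\ln L$. Then $\varrho_l\ge RL^{2^{-l}}/\ln^2L$. So $\varrho_Q\ge R'\ge D$, and $\varrho_{l+1}=o(\varrho_l)$ for $l<Q$. Call $T_i(n)-N_i(t)$ the *deficit* of arm $i$ at time $t$.

Fix $k\le(K-1)Q$ and an arm $j$, and put $l=\lfloor(k-1)/(K-1)\rfloor$. Call $(k,j)$ *lucky* if all of the following hold:

- The event $\mathcal M$ occurs, and run $k$ is on an arm $i\ne j$.
- At the end of that run, the deficit of $i$ has absolute value at most $\varrho_{l+1}$.
- At that time, the deficit of $j$ is at least $\varrho_l$.

Condition on the seed, the history at the end of run $k$, and all rows other than $j$. This fixes the current counts $N_i,N_j$, the level $x=U_i(N_i)$, and $s^*=n-\sum_{i'\ne j}\tau_{i'}(x)$. If $(k,j)$ is lucky, repeated use of (10) gives
$$|s^*-T_j(n)|\le C\varrho_{l+1},\qquad |U_j(s^*)-x|\le C\xi\varrho_{l+1}.$$
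In particular, $N_j+\varrho_l/2\le s^*\le n$. So a sum of at least $\varrho_l/2$ unread fair bits falls in a prescribed interval of length $Cn\xi\varrho_{l+1}=C\varrho_{l+1}/\sqrt R\ge1$. This has probability at most
$$C\varrho_{l+1}/\sqrt{R\varrho_l}=C/\ln L .$$
The probability that any pair is lucky is therefore $O(Q/\ln L)=o(1)$.

**Induction.** Suppose that $\mathcal M$ holds, no pair is lucky, and there is a $D$-match. We claim that after $(K-1)l$ runs, with $l\le Q$, every deficit is at least $\varrho_l$. This is true for $l=0$.

The next $K-1$ runs miss some arm $j$, whose deficit stays at least $\varrho_l$. Each of these runs leaves its own arm with deficit at least $-D$. Since it is not lucky, that deficit exceeds $\varrho_{l+1}$. Positive deficits also mean that the horizon has not been reached, so another run follows. The claim holds, and $S\ge(K-1)Q$. ∎

### F.3 Proof of Corollary 5.8

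Put $D=\lfloor M/\Delta\rfloor$. By Pinsker's inequality, the law of the first $n$ columns of the table under either instance is within total variation $\sqrt2\,\epsilon$ of its law under $(\frac12,\frac12)$. So on $(\frac12,\frac12)$, each event $N_i(n)\le T_i(n)+D$ has probability at least $p-\sqrt2\,\epsilon$.

A $D$-match therefore has probability at least $2p-1-2\sqrt2\,\epsilon$, which exceeds $1/2$ for small $\epsilon$. Theorem 5.5, with $D+1=O(M\sqrt n)$, gives the claim. ∎

### F.4 Proof of Proposition 5.9

Suppose that, with positive probability, the algorithm pulls an arm $i$ with $x:=\underline U_i\le1$ while another arm $j$ has higher priority. With positive conditional probability, the next $n$ entries of row $j$ all equal 1.

Along these entries, $s(U_j(s)-x)$ increases strictly from a nonnegative value. So the first $n$ pulls of $j$ all have higher priority than the pull just made. By Lemma B.3, UCB does not make that pull, and the match fails.

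Hence an arm with $\underline U_i\le1$ is pulled only when it has the highest priority, which is the claim. ∎
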